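# Testing an Outcome in GLM-PO2PLS: Joint Fitting Inflates the Likelihood Ratio Statistic by at Most a Factor of Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** GLM-PO2PLS estimates the latent components of two omic datasets together with their effect on an outcome, and then tests that effect on the same data. The outcome therefore helps to choose its own predictors. We determine the cost of this double use when one dataset has dimension proportional to the sample size and its components are above the detection threshold. Under the null hypothesis, the likelihood ratio and Wald statistics converge to weighted sums of chi-square variables. The usual chi-square tests are always liberal. However, the weights stay below two for the likelihood ratio statistic and below four for the Wald statistic, whatever the ratio of features to subjects, and both constants are sharp. The weights can be estimated from the fitted model without resampling. The results concern the global maximum likelihood estimator. They cover one joint component with any number of specific components, and several joint components if the true specific loadings are orthogonal to the joint ones or the diagonal restrictions of the model are lifted.

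**Keywords:** PLS methods; Data integration; Supervised dimension reduction; Wilks' theorem; Spiked covariance.

## 1. Introduction

Omic studies often reduce many features to a few scores and then relate these scores to a disease. If the disease status was used to construct the scores, a standard test may be badly misleading. Suppose that $p$ noise features are measured on $N$ subjects, with $p/N\to\gamma$. The squared correlation between an unrelated outcome and its first partial least squares (PLS) score tends to $\gamma/(1+\gamma)$, so the regression test statistic grows linearly in $N$.

Gu et al. [1] proposed GLM-PO2PLS, which adds an outcome to the probabilistic two-block models PPLS [2] and PO2PLS [3]. All parameters are estimated from one likelihood, so here too the scores depend on the outcome. The association is tested against a chi-square distribution derived for fixed dimensions. Yet their application has 450,981 methylation sites, 10 glycans and 85 subjects. How much can the joint fit overstate the evidence for an association?

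Earlier work does not answer this question. Recent studies of probabilistic PLS address identifiability, optimization and estimation error [4, 5], and the singular vectors of algorithmic PLS have been analyzed for proportional dimensions [6]. Supervised probabilistic PCA [7] and supervised SVD [8] are close relatives of the model. For the former, many features have been reported to overpower the response [9], which suggests that the double use might be harmless. Lenartowicz and Plisiecki [10] test supervised subspaces by data splitting and permutation, which avoids the need for an in-sample null distribution. Bhattacharya et al. [11] study tests that adjust for unsupervised principal components. Closest in spirit is the rescaled chi-square limit of Sur et al. [12] for logistic regression, where the likelihood is concave.

In this paper, we show that with $r$ joint components the likelihood ratio statistic and the Wald statistic of [1] have the null limits
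$$
\chi^2_r+\sum_{j=1}^r\kappa_j\chi^2_{1,j}
\qquad\text{and}\qquad
\chi^2_r+\sum_{j=1}^r\kappa_j^2\chi^2_{1,j},
\qquad 1<\kappa_j<2,
$$
with independent terms. The main difficulty is that the likelihood is not concave and the estimated loadings are inconsistent. We prove that the fit nevertheless has a unique deterministic limit. Both this uniqueness and the constant two follow from Jensen's operator inequality.

Section 2 contains the results and their proofs. Section 3 evaluates the resulting type I errors, and Section 4 discusses the limitations.

## 2. Methods

Let $x$ and $y$ be row vectors of dimensions $p$ and $q$. With a normal outcome $z$, the GLM-PO2PLS model is
$$
x=tW^\top+t_\perp W_\perp^\top+e,\quad y=uC^\top+u_\perp C_\perp^\top+f,\quad u=tB+h,\quad z=ta^\top+hb^\top+g .
$$
The vectors $t,h,t_\perp,u_\perp$ have sizes $r,r,r_x,r_y$ and positive definite diagonal covariance matrices. The residuals $e,f,g$ have covariances $\sigma_e^2I_p,\sigma_f^2I_q,\sigma_g^2$. All seven are independent centered normal. Each loading matrix has orthonormal columns, $[W\ W_\perp]$ and $[C\ C_\perp]$ have full column rank, and $B$ is diagonal and nonsingular. We impose no sign or order conventions. In the *unrestricted version*, $\Sigma_t$, $\Sigma_h$ and $B$ need not be diagonal.

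Put $k=r+r_x$. We assume the following.

- **(A1)** We observe $N$ independent subjects from the model with $a=b=0$, and fit it with the true $r\ge1$, $r_x$ and $r_y$. We have $p/N\to\gamma\in(0,\infty)$. The dimension $q>r+r_y$, the matrix $W^\top W_\perp$, and all parameters other than $W,W_\perp$ are fixed.
- **(A2)** The $k$ nonzero eigenvalues of $\sigma_e^{-2}(W\Sigma_tW^\top+W_\perp\Sigma_{t_\perp}W_\perp^\top)$ exceed $\sqrt\gamma$.
- **(A3)** Either $r=1$, or the unrestricted version is used, or the true loadings satisfy $W^\top W_\perp=0$ and $C^\top C_\perp=0$.

Condition (A2) says that the components of $x$ separate from the noise in a scree plot. The orthogonality in (A3) is not imposed on the estimates.

We choose units in which the true $\sigma_e$ is one. The matrices $X,Y$ and the column $Z$ contain the data divided by $\sqrt N$. The norm $|\cdot|$ is Euclidean or Frobenius, and $\|\cdot\|$ is the operator norm. Limits of random quantities are in probability unless stated otherwise.

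### 2.1. The test statistics

Let $\eta$ collect the parameters of $(x,y)$, with log-likelihood $\ell_0(\eta)$, and let $\alpha=(a,b)$. Let $R^2(\eta)$ be the uncentered coefficient of determination of the outcome on the $2r$ scores $\mathbb E_\eta[(t,h)\mid x,y]$. Define
$$
\operatorname{Dev}(\eta)=2\{\sup\ell_0-\ell_0(\eta)\},\qquad \mathcal G(\eta)=-N\log\{1-R^2(\eta)\}.
$$

Given the omics, $z$ follows a normal linear regression on these scores. Its variance is $\sigma_z^2=\sigma_g^2+\alpha P_\eta\alpha^\top$, where $P_\eta=\operatorname{Cov}_\eta((t,h)\mid x,y)$. Thus, for fixed $\eta$, twice the log-likelihood ratio against the fitted null model is at most
$$
\mathcal G(\eta)-\operatorname{Dev}(\eta). \tag{1}
$$
This value is attained whenever the least squares fit leaves $\sigma_g^2>0$.

We compare three statistics for $H_0:\alpha=0$. The two-stage statistic $T_{two}$ is $\mathcal G$ evaluated at the PO2PLS fit, which ignores $z$. The likelihood ratio statistic $T_{LR}$ uses the global maximum of the joint likelihood. The Wald statistic is $T_{full}=\hat\alpha\,\mathcal I\,\hat\alpha^\top$. Following the approximation in [1], $\mathcal I$ is the observed information for $\alpha$ with the other parameters held fixed. Differentiating the regression likelihood at the joint fit gives
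$$
T_{full}=\frac{NR^2}{1-R^2}+\frac{2N(\hat\alpha P_{\hat\eta}\hat\alpha^\top)^2}{\hat\sigma_z^4}. \tag{2}
$$

### 2.2. Maximum likelihood estimation in high dimensions

**An enlarged model.** Write $w=(y,z)$, $\bar Y=(Y,Z)$ and $n=q+1$. Let $s$ be $(t,t_\perp)$ standardized to have covariance $I_k$. GLM-PO2PLS is contained in the model
$$
x/\sigma=sL^\top+\mathcal N(0,I_p),\qquad w=sE+\mathcal N(0,\Theta^{-1}), \tag{3}
$$
where $L$, $E$, $\sigma>0$ and $\Theta>0$ are arbitrary. This model is invariant under linear changes of $w$. We whiten $y$ and rescale $z$ so that the true covariance of $w$ is $I_n$.

Put
$$
\tilde X=(X/\sigma,\ \bar Y\Theta^{1/2}),\qquad \tilde L=(L^\top,\ E\Theta^{1/2})^\top,\qquad J=I-(I+\tilde L\tilde L^\top)^{-1}.
$$
Up to a constant, $2/N$ times the log-likelihood is
$$
Q=Q_0(\sigma)+\log\det\Theta-\operatorname{tr}(\Theta\bar Y^\top\bar Y)+\operatorname{tr}(J\tilde X^\top\tilde X)+\log\det(I-J), \tag{4}
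$$
where $Q_0(\sigma)=-p\log\sigma^2-|X|^2/\sigma^2$.

Let $\phi(\nu)=\nu-1-\log\nu$, and let $\hat\lambda_i$ be the decreasing eigenvalues of $\tilde X\tilde X^\top$. As in probabilistic PCA [13], if $\hat\lambda_k>1$, von Neumann's trace inequality shows that the last two terms of (4) have maximum $\sum_{i\le k}\phi(\hat\lambda_i)$.

Let $U$ be an orthonormal basis for the true span of $[W\ W_\perp]$, and put $A=XU$. Then $XX^\top=AA^\top+G$, where $NG$ is standard Wishart with $p-k$ degrees of freedom and is independent of $(A,\bar Y)$. We use the following known facts [14, 15], with $\psi(\nu)=\nu+\gamma\nu/(\nu-1)$.

**Lemma 2.1.** *We have $\|G\|\to(1+\sqrt\gamma)^2$. The spectral distribution of $G$ has a limit $m_\gamma$ satisfying*
$$
\int\{\psi(\nu)-\xi\}^{-1}dm_\gamma(\xi)=1/\nu\qquad\text{for }\nu>1+\sqrt\gamma .
$$
*Let $O$ have a fixed number of orthonormal columns, let $K_N\to K\ge0$, and let both be independent of $G$. Write $\nu_1\ge\nu_2\ge\cdots$ for the eigenvalues of $K$. Then the $i$th eigenvalue of $G+OK_NO^\top$ tends to $\psi(\max\{\nu_i,1+\sqrt\gamma\})$.*

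*If $\nu>1+\sqrt\gamma$ is an eigenvalue of $K$ with eigenprojection $\Pi$, the projection $\hat\Pi$ for the eigenvalues tending to $\psi(\nu)$ satisfies $O^\top\hat\Pi O\to\psi'(\nu)\Pi$.*

The matrix form of the last statement follows by taking residues in $O^\top(\lambda-G-OK_NO^\top)^{-1}O\to(\psi^{-1}(\lambda)-K)^{-1}$.

**The limiting likelihood.** Consider the Euclidean space spanned by the $k+n$ random variables $(xU,w)$, with the true covariance as inner product. Let $\mathcal Y$ be the span of $w$. Define
$$
K_x=\sum_{j\le k}(xU)_j\otimes(xU)_j,\qquad K_\Theta=K_x+\Theta,
$$
where $\Theta$ acts on $\mathcal Y$. Thus $K_\Theta$ is the limit of $AA^\top+\bar Y\Theta\bar Y^\top$ in orthonormal coordinates. Denote its decreasing eigenvalues by $\nu_i$. We record four properties.

1. The range of $K_x$ meets $\mathcal Y$ only in zero, so $K_\Theta$ is congruent to $I_k\oplus\Theta$. Both $\operatorname{tr}K_\Theta-\operatorname{tr}\Theta$ and $\det K_\Theta/\det\Theta$ are constant. By (A2), $\nu_k>1+\sqrt\gamma$.
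2. The compression of $K_\Theta-I$ to $\mathcal Y^\perp$ does not depend on $\Theta$. It is positive definite, because its eigenvalues are those of $\operatorname{Cov}(xU\mid y)-I$.
3. At the true value $\Theta_0$, the eigenvalues of $K_{\Theta_0}$ are those of $\operatorname{Cov}((xU,w\Theta_0^{1/2}))$, so $K_{\Theta_0}-I$ has rank $k$. Hence the Schur complement of $K_\Theta-I$ on $\mathcal Y$ is $\Theta-\Theta_0$.
4. The space $\mathcal Y_0=\mathcal Y\cap\ker K_x$ consists of the combinations of $w$ that are independent of $x$. It contains $z$, and $\Theta_0$ is the identity on it. Its orthogonal complement $\mathcal Y_1$ in $\mathcal Y$ has dimension $r$.

Put $\chi(\nu)=\phi(1+\gamma/(\nu-1))$, so that $\phi(\psi(\nu))=\phi(\nu)+\gamma+\chi(\nu)$. By Lemma 2.1, as $\sigma\to1$ the maximum of $Q-Q_0$ over $(L,E)$ tends to
$$
\mathcal L(\Theta)=\log\det\Theta-\operatorname{tr}\Theta+\sum_{i\le k}\phi(\psi(\nu_i))
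=\text{const}+\sum_{i\le k}\chi(\nu_i)-\sum_{i>k}\phi(\nu_i). \tag{5}
$$
By Weyl's inequality, the convergence is uniform on compact sets of $\Theta$.

At a maximizer $\Theta_*$, let $p_1,\dots,p_k$ be the projections on $\mathcal Y$ of the leading unit eigenvectors of $K_{\Theta_*}$. Put $\lambda_i=\psi(\nu_i)$, and define the $k\times k$ matrices $V,\Delta$ and the $k\times n$ matrix $E_*$ by
$$
V=\operatorname{diag}(\lambda_i^{-1}),\qquad \Delta=\operatorname{diag}(\nu_i^{-1}-\lambda_i^{-1}),\qquad
(E_*)_{i\cdot}=\{(1-\lambda_i^{-1})\psi'(\nu_i)\}^{1/2}p_i^\top .
$$

**Theorem 2.2.** *The function $\mathcal L$ has a unique maximizer $\Theta_*$, and every maximizing sequence converges to it. We have $\Theta_*\le\Theta_0$, and $\Theta_*$ is the identity on $\mathcal Y_0$. The row space of $E_*$ is $\mathcal Y_1$, and*
$$
E_*^\top E_*+\Theta_*^{-1}=I,\qquad 0<2\Delta<I-E_*E_*^\top-V. \tag{6}
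$$

The proof uses three classical results.

- A continuous nonnegative function $h$ on $[0,\infty)$ whose analytic extension maps the upper half-plane into itself is operator concave, and $c\,h(c)$ is operator convex [16, Chapter V].
- If $\Phi$ is operator convex on $[0,\infty)$, $\Phi(0)=0$, $c_i\ge0$ and $\sum_i\pi_i\pi_i^\top\le I$, then $\Phi(\sum_ic_i\pi_i\pi_i^\top)\le\sum_i\Phi(c_i)\pi_i\pi_i^\top$. This is Jensen's operator inequality [17].
- A $C^1$ function on a Euclidean space that tends to $-\infty$ at infinity and has two strict local maxima has a critical point that is not a local maximum. This is Courant's mountain pass theorem [18, Theorem II.1.1].

*Proof.* *Step 1: compactness.* If $\nu_{k+1}>1$, fewer than $n$ eigenvalues are at most one. Some nonzero $\xi\in\mathcal Y$ is then orthogonal to their eigenvectors. Subtract a multiple of $\xi\xi^\top$ from $\Theta$ until another eigenvalue reaches one. The eigenvalues that were at most one do not change, the others do not increase, and $\Theta$ stays positive definite by property 1.

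Repeating this replaces $\nu_i$ by $\min(\nu_i,1)$ for every $i>k$. Since $\chi$ is decreasing, $\mathcal L$ increases by at least $\phi(\nu_{k+1})$. Hence $\limsup\nu_{k+1}\le1$ along every maximizing sequence.

For small $c_0>0$, the operator $K_\Theta-(1+c_0)I$ is positive definite on $\mathcal Y^\perp$, and along such a sequence it eventually has only $k$ positive eigenvalues. Its Schur complement, which is $\Theta$ plus a constant, is therefore nonpositive. This bounds $\Theta$ above. As $\chi$ is bounded on $[1+\sqrt\gamma,\infty)$, (5) also bounds $\det\Theta$ away from zero. So maximizing sequences are relatively compact, and every maximizer has $\nu_{k+1}\le1$, that is, $\Theta\le\Theta_0$.

*Step 2: critical points.* Choose a smooth function $\Psi$ on $(0,\infty)$ such that
$$
\Psi'=-\phi'\ \text{ on }(0,1+\sqrt\gamma/2],\qquad \Psi'=\chi'\ \text{ on }[1+\sqrt\gamma,\|K_{\Theta_0}\|+1],
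$$
with $\Psi'<0$ on $(1,\infty)$ and $\Psi(\infty)=-\infty$. Near any $\Theta\le\Theta_0$, the functions $\mathcal L$ and $\operatorname{tr}\Psi(K_\Theta)$ differ by a constant. Every maximizer of $\mathcal L$ is thus a critical point of $\operatorname{tr}\Psi(K_\Theta)$. This means that $\Psi'(K_\Theta)$ vanishes as a bilinear form on $\mathcal Y$.

Let $K=K_\Theta$ at any such critical point. For $\xi\in\mathcal Y_0$ we have $(K-I)\xi\in\mathcal Y$, so $\xi^\top\Psi'(K)(K-I)\xi=0$. Since $(\nu-1)\Psi'(\nu)<0$ for $\nu\ne1$, this forces $K\xi=\xi$. We may therefore split off $\mathcal Y_0$ and suppose that $\mathcal Y=\mathcal Y_1$.

If fewer than $r$ eigenvalues were below one, some nonzero $\xi\in\mathcal Y_1$ would be orthogonal to their eigenvectors. Then $\xi^\top\Psi'(K)\xi=0$ would give $K\xi=\xi$, hence $K_x\xi\in\mathcal Y$, and so $K_x\xi=0$. This contradicts $\xi\in\mathcal Y_1$.

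The eigenvalues are therefore $1+d_i$ with $d_i>\sqrt\gamma$, for $i\le k$, and $1-\varepsilon_j$ with $0<\varepsilon_j<1$, for $j\le r$. Let $p_i$ and $\bar p_j$ be the corresponding projected eigenvectors. By property 3, $\Theta<\Theta_0$. The compression of $(K-I)^{-1}$ to $\mathcal Y$ is $(\Theta-\Theta_0)^{-1}<0$, which reads
$$
\sum_i p_ip_i^\top/d_i<\sum_j\bar p_j\bar p_j^\top/\varepsilon_j .
$$
In particular, the $\bar p_j$ form a basis. Define a linear map $T$ by $T\bar p_j=\sqrt{\varepsilon_j}\,\mathbf e_j$, where the $\mathbf e_j$ are coordinate vectors, and put
$$
\pi_i=\frac{Tp_i}{\sqrt{d_i}},\qquad D_i=\frac{\gamma}{d_i},\qquad c_i=\frac{D_i^2}{1+D_i},\qquad \bar c_j=\frac{\varepsilon_j^2}{1-\varepsilon_j}.
$$
We have $\Psi'(1+d_i)=-c_i/d_i$ and $\Psi'(1-\varepsilon_j)=\bar c_j/\varepsilon_j$. The last inequality and the critical point equation become
$$
\sum_i\pi_i\pi_i^\top<I,\qquad \sum_ic_i\pi_i\pi_i^\top=\operatorname{diag}(\bar c_j). \tag{7}
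$$

Define
$$
D(c)=\frac{c+\sqrt c\sqrt{c+4}}2,\qquad \varepsilon(c)=\frac{D(c)}{1+D(c)},\qquad
\Phi_j(c)=(c-\bar c_j)\frac{\varepsilon_jD(c)}{\gamma+\varepsilon_jD(c)} .
$$
Then $D(c_i)=D_i$ and $\varepsilon(\bar c_j)=\varepsilon_j$. The function $D$ preserves the upper half-plane, and so do the two fractions formed from it. Thus $\varepsilon(\cdot)$ is operator concave and each $\Phi_j$ is operator convex. All vanish at zero, so Jensen's inequality and (7) give
$$
\Xi:=\sum_i\varepsilon(c_i)\pi_i\pi_i^\top\le\operatorname{diag}(\varepsilon_l),\qquad
\sum_i\Phi_j(c_i)\pi_i\pi_i^\top\ge\operatorname{diag}_l\{\Phi_j(\bar c_l)\}. \tag{8}
$$

*Step 3: uniqueness.* Write $\Psi'[\cdot,\cdot]$ for the divided difference of $\Psi'$. Using $\chi'(1+d)=-\gamma^2/\{d^2(d+\gamma)\}$, we find
$$
\begin{aligned}
d_id_l\,\Psi'[1+d_i,1+d_l]&=c_i+c_l+\varepsilon(c_i)\varepsilon(c_l),\\
d_i\varepsilon_j\,\Psi'[1+d_i,1-\varepsilon_j]&=-\bar c_j-\Phi_j(c_i),\\
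\varepsilon_j\varepsilon_l\,\Psi'[1-\varepsilon_j,1-\varepsilon_l]&=-D(\bar c_j)D(\bar c_l).
\end{aligned}
$$
The second derivative of $\operatorname{tr}\Psi(K)$ in a given direction is the sum of the squared entries of that direction in the eigenbasis, weighted by the divided differences of $\Psi'$.

Take the direction $T^\top HT$, with $H\ne0$ symmetric. By (7), the terms containing $c_i+c_l$ cancel those containing $-\bar c_j$. What remains is
$$
\operatorname{tr}(H\Xi H\Xi)-\sum_{j,l}D(\bar c_j)D(\bar c_l)H_{jl}^2-2\sum_{i,j}\Phi_j(c_i)(\pi_i^\top H\mathbf e_j)^2 .
$$
By (8), the trace is at most $\sum_{j,l}\varepsilon_j\varepsilon_lH_{jl}^2$. Since $\varepsilon_j<D(\bar c_j)$, the first two terms have a negative sum.

Again by (8), the last term is at most $-\sum_{j,l}\{\Phi_j(\bar c_l)+\Phi_l(\bar c_j)\}H_{jl}^2$. Each brace equals
$$
(\bar c_l-\bar c_j)\,\varepsilon_j\varepsilon_l\left\{\frac1{\gamma(1-\varepsilon_l)+\varepsilon_j\varepsilon_l}-\frac1{\gamma(1-\varepsilon_j)+\varepsilon_j\varepsilon_l}\right\},
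$$
which is nonnegative because both differences have the sign of $\varepsilon_l-\varepsilon_j$.

Every critical point is therefore a strict local maximum. As a function of the symmetric matrix $\log\Theta$, the criterion $\operatorname{tr}\Psi(K_\Theta)$ tends to $-\infty$ at infinity. By the mountain pass theorem there is only one critical point.

*Step 4: the bound.* The identity in (6) says that the gradient of the first expression in (5) vanishes. The $p_i$ span $\mathcal Y_1$ by (7). Since $\lambda_i=\nu_i(1+D_i)$, we have $\Delta_{ii}=D_i/\lambda_i>0$. Also $d_i>D_i$, so
$$
\Upsilon:=I-V-2\Delta=\operatorname{diag}\{(d_i+\gamma-D_i)/\lambda_i\}>0 .
$$
It remains to prove $E_*E_*^\top<\Upsilon$, or equivalently $E_*^\top\Upsilon^{-1}E_*<I$.

Use $\psi'(\nu_i)=1-D_i/d_i$, $\lambda_i-1=d_i+\gamma+D_i$ and $I=\sum_ip_ip_i^\top+\sum_j\bar p_j\bar p_j^\top$. They give
$$
T(E_*^\top\Upsilon^{-1}E_*-I)T^\top=\sum_iD_i\,\frac{d_i-\gamma-D_i}{d_i+\gamma-D_i}\,\pi_i\pi_i^\top-\operatorname{diag}(\varepsilon_j).
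$$
The $i$th coefficient is strictly less than $D_id_i/(d_i+\gamma)=\varepsilon(c_i)$. The $\pi_i$ span $\mathbb R^r$, so the first inequality in (8) shows that this matrix is negative definite. ∎

**Convergence of the fit.** Given a sequence $\epsilon_N\to0$, call a member of (3) *nearly optimal* if $Q\ge\sup Q-\epsilon_N$. Put
$$
F=XL/\sigma,\qquad \hat V=(I+L^\top L+E\Theta E^\top)^{-1},\qquad M=(F+\bar Y\Theta E^\top)\hat V .
$$
Here $\hat V$ is the posterior covariance of $s$, and $\sqrt N M$ contains its posterior means.

**Proposition 2.3.** *Uniformly over nearly optimal members, after a suitable rotation of $s$,*
$$
(\sigma,\Theta,E,\hat V)\to(1,\Theta_*,E_*,V),\quad M^\top M\to I-V,\quad M^\top\bar Y\to E_*,\quad |X^\top M-L|\to0,
$$
*and $A^\top M$ has a deterministic limit. If $\epsilon_N\to0$ slowly enough, then with probability tending to one some GLM-PO2PLS model with $\alpha=0$ is nearly optimal.*

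*Proof.* *Step 1: the variances.* Under (3), let $\Sigma_w$ be the covariance of $w$. Write the conditional mean and covariance of $x/\sigma$ given $w$ as $wB_wU_1^\top$ and $I+U_1\Omega U_1^\top$, where $U_1$ has $k$ orthonormal columns and $\Omega\ge0$. Then
$$
\begin{aligned}
Q={}&Q_0(\sigma)+|XU_1|^2/\sigma^2-\log\det\Sigma_w-\operatorname{tr}(\Sigma_w^{-1}\bar Y^\top\bar Y)\\
&-|(XU_1/\sigma-\bar YB_w)(I+\Omega)^{-1/2}|^2-\log\det(I+\Omega).
\end{aligned}
$$
Taking $L=0$ shows that $\sup Q\ge\max Q_0-O_p(1)$. Since $|X|^2/p\to1$ and $\|X\|=O_p(1)$, near optimality forces $\sigma\to1$. The remaining terms then bound $\Sigma_w$, $\Sigma_w^{-1}$, $\Omega$ and $B_w$.

Consequently, $\Theta^{-1}\le\Sigma_w$ and $\operatorname{Cov}(w\mid x)^{-1}=\Sigma_w^{-1}+B_w(I+\Omega)^{-1}B_w^\top$ are bounded. Replacing $\Theta^{-1}$ by $\Theta^{-1}+c_0I$ lowers $Q$ by at most
$$
\log\det\{I+c_0\operatorname{Cov}(w\mid x)^{-1}\}=O(c_0),
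$$
and puts $\Theta$ in a compact set, where (5) holds uniformly. Letting $N\to\infty$ and then $c_0\to0$, Theorem 2.2 gives $\Theta\to\Theta_*$.

*Step 2: the loadings.* We may now form $\tilde X$ with $(\sigma,\Theta)=(1,\Theta_*)$. The matrix $J$ maximizes the last two terms of (4) up to $o_p(1)$. Let $\hat J$ be their exact maximizer. Von Neumann's inequality shows that the eigenvalues of $J$ approach those of $\hat J$.

By Lemma 2.1, $\hat\lambda_k-\hat\lambda_{k+1}$ has a positive limit. For small $c_0$, the matrix $\tilde X^\top\tilde X-c_0\hat J$ therefore has the same ordered leading eigenvectors as $\tilde X^\top\tilde X$. Applying von Neumann's inequality to it gives $\operatorname{tr}(J\hat J)\ge\operatorname{tr}\hat J^2-o_p(1)$. Hence $|J-\hat J|\to0$.

Up to rotation, it follows that
$$
M=\hat U(I-V)^{1/2}+o_p(1),\qquad \tilde L=\tilde X^\top M+o_p(1),
$$
where $\hat U$ contains the $k$ leading eigenvectors of $\tilde X\tilde X^\top$. Lemma 2.1 now gives the stated limits, after a further rotation within groups of equal $\lambda_i$.

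*Step 3: membership of the null model.* By (6), $L^\top L$ tends to the positive definite matrix $V^{-1}-(I-E_*E_*^\top)^{-1}$. Change $L$ by $o_p(1)$ so that this is its exact Gram matrix. Take $E=E_*$ and $\Theta=\Theta_*$, and let $\sigma$ maximize $Q_0$. The resulting model is within $o_p(1)$ of the supremum, and in it $z$ is independent of $(x,y)$.

In the original coordinates of $y$, the rows of $E_*$ span the row space of the true $C^\top$. The matrix $\Theta_*^{-1}-\Theta_0^{-1}$ is nonnegative and vanishes on $\mathcal Y_0$. It thus has the form $C\Sigma'C^\top$ with $\Sigma'\ge0$, and can be absorbed into $\Sigma_h$. Rotate $s$ so that only its first $r$ coordinates enter $y$. We obtain a member of the unrestricted version, which for $r=1$ is the original model.

In the orthogonal case of (A3), the planes $\operatorname{span}(xW_j,yC_j)$, the lines spanned by the $xW_{\perp,l}$, and $\mathcal Y_0$ are mutually orthogonal. Changing the sign on one plane preserves $\mathcal L$. By uniqueness, $K_{\Theta_*}$ is block diagonal, with one leading eigenvector in each plane and each line. Then $L^\top L$ and $\Sigma'$ are diagonal, and the nonzero rows of $E_*$ are multiples of the $C_j^\top$. So the diagonal restrictions hold as well. ∎

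### 2.3. Statistical inference

Let $\Gamma$ be a $k\times r$ orthonormal basis of the column space of $E_*$, and put
$$
S=\Gamma^\top(I-E_*E_*^\top-V)\Gamma .
$$
Let $\mu_1,\dots,\mu_r$ be the eigenvalues of $S^{-1}\Gamma^\top\Delta\Gamma$, and set $\kappa_j=1/(1-\mu_j)$.

**Theorem 2.4.** *Assume (A1)–(A3). Then $1<\kappa_j<2$ for every $j$. The null and joint maximum likelihood estimators exist with probability tending to one. There are random vectors $(\zeta',\zeta)$, converging in distribution to $\mathcal N(0,I_{2r})$, such that*
$$
\begin{aligned}
T_{two}&=|\zeta'|^2+\textstyle\sum_{j=1}^r\zeta_j^2+o_p(1),\\
T_{LR}&=|\zeta'|^2+\textstyle\sum_{j=1}^r\kappa_j\zeta_j^2+o_p(1),\\
T_{full}&=|\zeta'|^2+\textstyle\sum_{j=1}^r\kappa_j^2\zeta_j^2+o_p(1).
\end{aligned}
$$

*Proof.* By (6), $0<\mu_j<1/2$, which gives the bounds. For the expansions, we interpolate between the null fit and the joint fit.

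*Step 1: localization.* Nearly optimal GLM-PO2PLS parameters stay away from the boundary of the parameter space. Indeed, $L^\top L$ has a nonsingular limit and $E$ has a limit of rank $r$. Moreover,
$$
\operatorname{Cov}(y\mid s)=C\Sigma_hC^\top+C_\perp\Sigma_{u_\perp}C_\perp^\top+\sigma_f^2I
$$
tends to a matrix of the same form, whose signal part has rank $r+r_y<q$. Finally, $\alpha\to0$ and $\sigma_g^2$ has a positive limit. Both estimators therefore exist, and Proposition 2.3 applies to them.

For every nearly optimal model, the Gram matrix of $(F,Y)$ has a nonsingular limit by (6), and $(F,Y)^\top Z\to0$. The $2r$ scores lie in the span of $(F,Y)$, so $R^2\to0$ uniformly.

Let $\eta_1$ be the omic part of the joint fit. By (1), $\operatorname{Dev}(\eta_1)\le\mathcal G(\eta_1)=o_p(N)$. Choose $\epsilon_N\to0$ so that $\operatorname{Dev}(\eta_1)<N\epsilon_N$ with probability tending to one, and put
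$$
\mathcal U=\{\eta:\operatorname{Dev}(\eta)\le N\epsilon_N\}.
$$

From now on, we complete each $\eta\in\mathcal U$ with $\alpha=0$ and $\sigma_g^2=|Z|^2$. Proposition 2.3 applies uniformly, and $M$ and $\bar Y\Theta E^\top$ depend only on $(\eta,X,Y)$. Let $\hat\Gamma\to\Gamma$ be an orthonormal basis of the column space of $E$.

The scores of $t$ are an invertible transform of $M\hat\Gamma$. Conditioning first on $s$ shows that those of $h$ are an invertible transform of $(\bar Y-ME)\Theta E^\top\hat\Gamma$. So the regression can be carried out on
$$
(M\hat\Gamma,\ \bar Y\Theta E^\top\hat\Gamma). \tag{9}
$$
These transformations and their inverses are bounded, and the Gram matrix of (9) has a nonsingular limit. The least squares estimate of $\alpha$ is thus $O(R)$ uniformly on $\mathcal U$. It leaves $\sigma_g^2>0$, so (1) is attained.

For $0\le\tau<1$, let $\eta_\tau$ maximize $\tau\mathcal G-\operatorname{Dev}$ over $\mathcal U$. At $\tau=1$, the joint fit $\eta_1$ is a maximizer. Comparing the two optimality inequalities gives $\operatorname{Dev}(\eta_\tau)\le\operatorname{Dev}(\eta_1)$, so each $\eta_\tau$ is interior to $\mathcal U$. The maximum is convex in $\tau$, with subgradient $\mathcal G(\eta_\tau)$. Therefore
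$$
T_{two}=\mathcal G(\eta_0),\qquad T_{LR}=\int_0^1\mathcal G(\eta_\tau)\,d\tau. \tag{10}
$$
All remainders below are uniform in $\tau$.

*Step 2: the response of the scores to the outcome.* Given the omics, $v=Z/|Z|$ is uniform on the sphere. At $\eta_\tau$, write its least squares fit on (9) as $M\beta+Y\beta'$, where $\beta=\hat\Gamma\beta_0$. Both $\beta$ and $\beta'$ tend to zero.

Rotating $L$ in $\mathbb R^p$ respects all restrictions of the model and leaves $\hat V,E,\Theta$ unchanged. To first order, it changes $Q$ by $2\operatorname{tr}(M^\top dF)$ and $R^2$ by $2(v-M\beta-Y\beta')^\top dF\,\hat V\beta$. Put
$$
\tau'=\tau/(1-R^2),\qquad \tilde M=M+\tau'(v-M\beta-Y\beta')\beta^\top\hat V .
$$
Stationarity says that $X^\top\tilde ML^\top$ is symmetric. As $L$ has full column rank, $X^\top\tilde M=L\Lambda/\sigma$ for a $k\times k$ matrix $\Lambda$. Proposition 2.3 gives $\Lambda\to I$.

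We can write $\tilde M=FV'+YH+\tau'v\beta^\top\hat V$, where $V'\to V$ and $H$ has a deterministic limit. Multiplying the stationarity equation by $X$ gives
$$
F\Lambda-GFV'=A(A^\top\tilde M)+GYH+\tau'Gv\beta^\top\hat V .
$$

Let $(\xi_l,\mathbf u_l)$ be the eigenpairs of $G$. Along $\mathbf u_l$, the left side multiplies $F$ on the right by $\Lambda-\xi_lV'$. These matrices have uniformly bounded inverses, because $\lambda_k>(1+\sqrt\gamma)^2$. Hence
$$
F=F^\circ(\vartheta)+\tau'\sum_l\mathbf u_l(\mathbf u_l^\top v)\,\xi_l\,\beta^\top\hat V(\Lambda-\xi_lV')^{-1}. \tag{11}
$$
Here $\vartheta=(\Lambda,V',A^\top\tilde M,H)$ has fixed dimension and a deterministic limit $\vartheta_*$. The function $F^\circ$ depends only on the omics, and has a bounded Lipschitz constant near $\vartheta_*$.

Given the omics, the process $\sqrt N v^\top F^\circ(\vartheta)$ has sub-Gaussian increments. By Dudley's entropy bound [19], its expected oscillation over a ball of radius $c_0$ is $O(c_0)$. So in $v^\top F^\circ(\vartheta)$ we may replace $\vartheta$ by $\vartheta_*$, with error $o_p(N^{-1/2})$.

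For the second term of (11), concentration of quadratic forms in $v$ and Lemma 2.1 give
$$
\hat V\sum_l(\mathbf u_l^\top v)^2\xi_l(\Lambda-\xi_lV')^{-1}\hat V\ \to\ V\int\xi(I-\xi V)^{-1}dm_\gamma(\xi)\,V=\Delta .
$$
Put $M^\circ=\{F^\circ(\vartheta_*)+\bar Y\Theta_*E_*^\top\}V$, which is a function of the omics alone. We have shown that $|M-M^\circ|\to0$ and
$$
M^\top v=M^{\circ\top}v+\tau\Delta\beta+o_p(N^{-1/2}+|\beta|). \tag{12}
$$

*Step 3: the normal equations.* Let $P$ and $P^\circ$ project on the column spaces of $\bar Y\Theta E^\top$ and $\bar Y\Theta_*E_*^\top$. Both spaces lie in the span of $Y$, and $\|P-P^\circ\|\to0$. Hence $P^\circ v=O_p(N^{-1/2})$ and $Pv=P^\circ v+o_p(N^{-1/2})$. Also $M^\top PM\to E_*E_*^\top$, because the rows of $E_*$ lie in $\mathcal Y_1$.

The normal equations are $\hat\Gamma^\top M^\top(I-P)M\hat\Gamma\beta_0=\hat\Gamma^\top M^\top(I-P)v$. Inserting (12) gives
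$$
\{S-\tau\Gamma^\top\Delta\Gamma+o_p(1)\}\sqrt N\beta_0=\sqrt N\,\Gamma^\top M^{\circ\top}(I-P^\circ)v+o_p(1).
$$
By (6), $S-\tau\Gamma^\top\Delta\Gamma>S/2$. The right side converges in distribution to $\mathcal N(0,S)$, and is asymptotically independent of the $r$ coordinates $\zeta'$ of $\sqrt NP^\circ v$.

Multiply the leading term on the right by $S^{-1/2}$, and let $\zeta$ be its coordinates in an orthonormal eigenbasis of $S^{-1/2}\Gamma^\top\Delta\Gamma S^{-1/2}$. Since $R^2=|Pv|^2+\beta_0^\top\{S+o_p(1)\}\beta_0$, we obtain
$$
NR^2(\eta_\tau)=|\zeta'|^2+\sum_{j=1}^r\frac{\zeta_j^2}{(1-\tau\mu_j)^2}+o_p(1).
$$

The first two expansions follow from (10), as $\int_0^1(1-\tau\mu_j)^{-2}d\tau=\kappa_j$. The third follows by taking $\tau=1$ in (2), whose last term is $O_p(N^{-1})$. ∎

**Calibration.** The weights can be read off the PO2PLS fit. For the standardized vector $s$, compute $\hat V=\operatorname{Cov}(s\mid x,y)$ and $\hat V_y=\operatorname{Cov}(s\mid y)$. With $\gamma$ replaced by $p/N$, let $\psi^{-1}$ be the branch above $1+\sqrt\gamma$, and put
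$$
\hat\Delta=\{\psi^{-1}(\hat V^{-1})\}^{-1}-\hat V .
$$
By Proposition 2.3 and (6), $\hat V_y=(I+E\Theta E^\top)^{-1}\to I-E_*E_*^\top$. Hence the eigenvalues of $\{(\hat V_y-\hat V)_{tt}\}^{-1}\hat\Delta_{tt}$ are consistent for the $\mu_j$, where the subscript selects the joint components. Using them in Theorem 2.4 gives tests of exact asymptotic level. Without any estimation, $T_{LR}/2$ and $T_{full}/4$ are asymptotically conservative against $\chi^2_{2r}$.

**Other outcomes and local alternatives.** The statistics depend on the data only through the Gram matrix of $(X,Y,Z/|Z|)$, and the law of $(X,Y)$ is invariant under rotations of $\mathbb R^N$. The limit laws therefore hold for every nonzero outcome vector that is independent of the omics. This includes a disease label analyzed as a continuous outcome, as in [1].

Alternatives with $\alpha=O(N^{-1/2})$ are contiguous to the null. Given the omics, they shift the outcome mean by a vector of norm $O_p(1)$ and its variance by $O(N^{-1})$. The three expansions thus remain valid there. To first order, the joint fit only reweights quantities that the two-stage analysis already provides.

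### 2.4. The weights for orthogonal specific parts

In the orthogonal case, each weight solves a scalar equation. For a joint component $j$, let $\delta=\operatorname{Var}(t_j)/\sigma_e^2$ and $\rho=\operatorname{Corr}(t_j,yC_j)$. Put $\delta_1=\delta\rho^2$ and $\delta_2=\delta(1-\rho^2)$.

**Theorem 2.5.** *Assume (A1) and (A2) for the original model, with $W^\top W_\perp=0$ and $C^\top C_\perp=0$. Writing $d=\delta+\omega\delta_1$, the equation*
$$
\omega\delta_2+\frac{\omega(1+\omega)^2\delta_1\gamma^2}{d^2(d+\gamma)}=1 \tag{13}
$$
*has a unique root $\omega>0$, and*
$$
\kappa_j=1+\frac{\omega\gamma}{d+\gamma}.
$$
*If $\delta=\gamma>1$ and $\rho\to1$, then $\kappa_j\to2$. Thus the constants two and four cannot be improved, for any $r$ and any $\gamma>1$.*

*Proof.* As in Proposition 2.3, the problem splits into planes. In one plane, with the direction of $yC_j$ as second coordinate,
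$$
K_{\Theta_*}=\begin{pmatrix}1+\delta_2&\sqrt{\delta_1(1+\delta_2)}\\ \sqrt{\delta_1(1+\delta_2)}&\delta_1+\theta\end{pmatrix}
$$
for some $\theta>0$. Its eigenvalues $1+d$ and $1-\varepsilon$ satisfy $d>\delta$ and $(d-\delta_2)(\delta_2+\varepsilon)=\delta_1(1+\delta_2)$. With $d=\delta+\omega\delta_1$, this relation and the determinant give
$$
\varepsilon=\frac{1-\omega\delta_2}{1+\omega},\qquad \theta=\frac{(1+d)\,\omega}{1+\omega}.
$$

The squared second coordinates of the two eigenvectors are in the ratio $(d-\delta_2):(\delta_2+\varepsilon)$. The critical point equation is therefore
$$
(d-\delta_2)\frac{\gamma^2}{d^2(d+\gamma)}=(\delta_2+\varepsilon)\frac{\varepsilon}{1-\varepsilon},
$$
which reduces to (13). The left side of (13) increases from zero to infinity, since $(1+\omega)/d$ and $\omega/(d+\gamma)$ are increasing in $\omega$.

Put $D=\gamma/d$ and $\lambda=(1+d)(1+D)$. By (6), $S=1/\theta-1/\lambda$ in this plane, so
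$$
\mu_j=\frac{D}{\lambda/\theta-1}=\frac{D}{D+(1+D)/\omega}.
$$
This gives the formula for $\kappa_j$.

Finally, let $\delta=\gamma$ and $\rho\to1$. The left side of (13) tends pointwise to $\omega/(2+\omega)<1$. The root therefore tends to infinity, and $\kappa_j-1=\omega\gamma/(2\gamma+\omega\delta_1)\to1$. ∎

## 3. Numerical illustration

Take $r=1$. A test that compares $\chi_1^2+c\chi_1^2$ with the 95% quantile of $\chi^2_2$ has size
$$
\frac2\pi\int_0^{\pi/2}0.05^{\,1/(\cos^2\varphi+c\sin^2\varphi)}\,d\varphi .
$$
Table 1 evaluates this integral for the weights of Theorem 2.5. The entries are computed limits, not simulation results.

**Table 1.** Asymptotic type I error at nominal level 0.05.

| $\gamma$ | $\delta$ | $\rho^2$ | $\kappa$ | $T_{LR}$ | $T_{full}$ |
|---|---|---|---|---|---|
| 0.1 | 0.4 | 0.1 | 1.42 | 0.085 | 0.138 |
| 1 | 1.2 | 0.5 | 1.40 | 0.083 | 0.132 |
| 2 | 2 | 0.9 | 1.55 | 0.096 | 0.169 |
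| 20 | 5 | 0.5 | 1.18 | 0.064 | 0.082 |
| 20 | 50 | 0.6 | 1.01 | 0.051 | 0.052 |
| Supremum | | | 2 | 0.136 | 0.280 |

The distortion is not governed by $p/N$ alone. With a weak component, it is substantial even with ten subjects per feature. The fifth row resembles the high-dimensional, high-noise simulation design of [1] with $N=100$, and there it is negligible.

## 4. Discussion

In GLM-PO2PLS, an unrelated outcome has a vanishing effect on the fitted loadings. That effect is nevertheless aligned with the outcome, and it changes the test statistics by a constant factor. Inequality (6) limits this factor. The response $\Delta$ of the scores to the outcome is always less than half of the score variance left unexplained by $y$. This separates likelihood-based supervision from algorithmic PLS, whose in-sample statistic diverges. In practice, the joint statistics can be used with the estimated weights, or the global null can be tested with $T_{two}$.

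Several cases are not covered. We assumed normal omics with isotropic noise, a fixed dimension for $y$, and correctly specified, detectable components. For $r\ge2$ with non-orthogonal specific loadings, our proof applies only to the unrestricted version, because the limiting fit need not satisfy the diagonal restrictions. We also have not treated the Bernoulli likelihood. Whether the factor two persists in these settings remains open.
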